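\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}

\title{Multistage Optimization via Simulation at the Cost of a Single Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-stage optimization via simulation compresses a planning horizon into one recourse decision. We study the uncompressed problem, in which continuous decisions alternate with $T$ rounds of random information and the nonconvex cost is available only from an expensive simulator. Under a Mat\'ern Gaussian process prior with smoothness $\nu>2$, we determine the best accuracy attainable with $n$ runs. The optimal value can be estimated with error of order $n^{-1/2-\nu/d}$, where $d$ is the total number of random inputs, and no procedure does better. This is the rate for evaluating one fixed sequence of decisions: neither the number of stages nor the number of decision variables enters it. The decisions through stage $t$ have best possible optimality gap of order $n^{-(2\nu-2+d_{>t})/d}$, where $d_{>t}$ counts the inputs still unrevealed. This is sharp up to a constant, or up to logarithms if the next stage reveals a single scalar. One global-local metamodel procedure attains all these rates. The main step is a random rotation argument showing that the nearly optimal trajectories occupy only as many grid cells as the scenario space does.
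\end{abstract}

\section{Introduction}

A manufacturer first commits to capacity, then learns demand one period at a time and revises production after each observation. Supply chains and power systems have the same structure. Decisions of this kind are described by the multistage stochastic program
\begin{equation}\label{eq:problem}
G^\star=\min_{x_0}\ \E_{\xi_1}\min_{x_1}\ \cdots\ \E_{\xi_T}\min_{x_T}\ q(x_0,\xi_1,x_1,\ldots,\xi_T,x_T),
\end{equation}
where $x_t$ is the decision at stage $t$, $\xi_t$ is the information that arrives just before it, and $q$ is the total cost. For a complex system, each value of $q$ requires a simulation run.

Xie, Yi and Zheng~\cite{XYZ} introduced optimization via simulation (OvS) for $T=1$. They merge all periods into one second stage, fit local Gaussian process (GP) metamodels to $q$, and subtract the posterior expected optimality gap before comparing first-stage decisions. They give a convergence theorem for finite decision sets. Two questions remain: how many runs are needed, and how much more does it cost to keep the periods separate? Three difficulties arise.
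\begin{enumerate}
\item Scenario trees multiply the sample sizes of successive stages. The standard bound for accuracy $\varepsilon$ is of order $\varepsilon^{-2T}$~\cite{SN}.
\item A metamodel that is accurate everywhere needs a budget whose exponent grows with the number of decision variables.
\item Every inexact inner minimization creates a bias, and averaging over scenarios does not remove it.
\end{enumerate}
We show that, under the GP model, none of these affects the optimal exponent for $G^\star$. Our contributions are the following.
\begin{itemize}
\item We prove that the nearly optimal trajectories of \eqref{eq:problem} meet $O_P(h^{-d})$ cubes of side $h$, where $d$ is the total scenario dimension (Proposition~\ref{prop:count}).
\item We give a procedure that estimates $G^\star$ within $\varepsilon$ using $O(\varepsilon^{-2d/(2\nu+d)})$ runs, which is $o(\varepsilon^{-2})$ for every $T$. It finds an $\varepsilon$-optimal first decision with $o(\varepsilon^{-1})$ runs, and we obtain its rate at every later stage (Theorem~\ref{thm:upper}).
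\item We prove matching lower bounds for all adaptive randomized procedures (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:back} reviews earlier work and Section~\ref{sec:problem} defines the model. Section~\ref{sec:method} presents the procedure and the theorems. Section~\ref{sec:example} illustrates the rates and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

\section{Background}\label{sec:back}

The published guarantees that we know for GP-based optimization with recourse are consistency results for $T=1$. Besides \cite{XYZ}, Buckingham et al.~\cite{BCB} prove consistency of a knowledge-gradient method when the response is drawn from the prior. Toscano-Palmerin and Frazier~\cite{TF} treat an expectation without recourse. For contextual OvS with noisy outputs, Fan et al.~\cite{Fan} bound the optimality gap of stochastic kriging. Their exponent deteriorates with both the context and the decision dimension.

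For a single deterministic minimization, adaptive sampling under a GP prior is known to be very efficient. De Freitas et al.~\cite{FSZ} analyze branch and bound for smooth priors. Grill et al.~\cite{GVM} bound the cost of optimizing a Brownian motion by counting its nearly optimal points. We use both ideas. The new difficulty in \eqref{eq:problem} is that the number of nearly optimal decisions depends on the history, while the history is itself selected by optimizing the same random function.

In stochastic programming, \c{S}en et al.~\cite{SHK} call for black-box multistage methods whose exponent does not depend on $T$. They obtain $O(\varepsilon^{-2})$ scenarios for a related class of nested problems. That work and \cite{SN} count scenario draws and assume no prior. We count evaluations of an unknown cost and use the prior in an essential way.

Our benchmark is the average-case error $n^{-1/2-\nu/d}$ for integrating a $d$-dimensional field of smoothness $\nu$; see Ritter~\cite{Ritter}. We also borrow several techniques. The gap adjustment comes from \cite{XYZ}. Isolating a minimizer by a random linear term is standard in smoothed analysis~\cite{BV}. The Fourier estimate in Lemma~\ref{lem:incr} is a version of the smoothing property of the Radon transform~\cite{Natterer}. The lower bounds build on the method of unobserved bumps~\cite{Novak}.

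\section{Problem Description}\label{sec:problem}

Let $z_t=(x_0,\xi_1,\ldots,\xi_t,x_t)$ have dimension $D_t$, and put $D=D_T$. The history at stage $t$ is $\theta_t=(z_{t-1},\xi_t)$, with $\theta_0$ empty. The following assumptions hold throughout.
\begin{enumerate}
\item Each decision set $\cX_t$ is a unit cube of arbitrary positive dimension, and $T\ge1$.
\item The inputs $\xi_t\in[0,1]^{d_t}$, $d_t\ge1$, are independent and have known bounded densities $p_t$. For dependent data, $\xi_t$ represents the innovation of period $t$.
\item The response $q$ is a centered GP on $\mathbb R^D$, independent of the inputs. Its covariance $R(w-w')$ is a known isotropic Mat\'ern function with smoothness $\nu>2$.
\end{enumerate}
The last assumption covers the common choice $\nu=5/2$. Define
\begin{equation}\label{eq:dp}
Q_T=q,\qquad V_t(\theta_t)=\min_{x\in\cX_t}Q_t(\theta_t,x),\qquad Q_{t-1}(z_{t-1})=\E_{\xi_t}V_t(z_{t-1},\xi_t).
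\end{equation}
We set $Q_{-1}=V_0=G^\star$. The \emph{optimality gap} at stage $t$ is $\delta_t(z_t)=Q_t(z_t)-V_t(\theta_t)$. For $-1\le t\le T$, let
\[
d=\sum_{s=1}^Td_s,\qquad d_{>t}=\sum_{s>t}d_s\quad(d_0=0),\qquad \beta_t=\nu+\tfrac12d_{>t}.
\]

A \emph{run} returns the exact value of $q$ at a chosen point of $[0,1]^D$. As in \cite{XYZ}, the output is deterministic once the scenario is fixed. A procedure with budget $n$ makes at most $n$ runs, possibly adaptively and with randomization. It returns an estimate $\widehat G$ and a nonanticipative policy. Let $\widehat z_t$ be the trajectory of this policy on a fresh scenario path, and let
\[
\cR_t=\sum_{s=0}^t\delta_s(\widehat z_s).
\]
The scenario average of $\cR_t$ is the loss from following the policy through stage $t$ and acting optimally afterwards. Probabilities are taken over $q$, the fresh path and the randomization.

Three informal observations guide the design. Section~\ref{sec:conv} makes each precise.
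\begin{itemize}
\item[] \textbf{Observation (1):} Only the values of $q$ near optimal trajectories matter, and these trajectories form a $d$-dimensional set.
\item[] \textbf{Observation (2):} At mesh size $h$, the metamodel error is about $h^\nu$. Once the gap is subtracted, errors cancel across the $h^{-d_{>t}}$ future scenario cells and leave $h^{\beta_t}$.
\item[] \textbf{Observation (3):} The loss of a decision is governed by the square of the error in slope, which is $h^{2\beta_t-2}$.
\end{itemize}

\section{Global-Local Metamodel-Assisted Multistage Optimization}\label{sec:method}

The procedure refines a grid and keeps, for every region of histories, a list of decision regions that may still be optimal. Local metamodels evaluate these regions, and their comparison determines the next lists.

\subsection{Local Metamodel Construction}

A \emph{cell of level $k$} is a closed dyadic subcube of side $h=2^{-k}$ of a unit cube. We write $H$ for a cell of histories $\theta_t$, $X$ for a cell of decisions, $\Xi$ for a cell of inputs, and $B=H\times X$ for a \emph{stage-$t$ cell}. Stage-$T$ cells are called \emph{full}. Each level has one zero-dimensional cell of stage $-1$, the \emph{root}.

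Every history cell $H$ carries a nonempty set $\cA(H)$ of \emph{active} decision cells of the same level. A cell lies \emph{below} a stage-$t$ cell $B$ if it projects onto $B$ and each of its decision cells after stage $t$ is active for the preceding history cell. Restricting \eqref{eq:dp} to active cells gives $Q_B=q$ on full cells and
\[
V_H(\theta)=\min_{X\in\cA(H)}\min_{x\in X}Q_{H\times X}(\theta,x),\qquad
Q_B(z)=\sum_\Xi\int_\Xi V_{B\times\Xi}(z,\xi)\,p_{t+1}(\xi)\,d\xi .
\]
At the root, $Q_B$ is $V_H$ for the empty history.

Put $\alpha=\nu+D/2$. The \emph{nodes} of a full cell form its equispaced tensor grid with $\lceil\alpha\rceil+1$ points per axis. The local design $\cP_B$ consists of the base points $0,e_1,\ldots,e_D$ and the nodes of all full cells below $B$ or below a dyadic ancestor of $B$. We remove the linear trend
\[
\ell_t(w)=\sum_{i\le D_t}w_i\,[q(e_i)-q(0)],\qquad \ell_{-1}=0 .
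\]
Let $\cF_B$ be generated by $\cP_B$ and the values of $q-\ell_t$ on it. The \emph{local metamodel} of $B$ is the conditional law of $q-\ell_t$ given $\cF_B$.

\subsection{Global Metamodel Development}

For a stage-$t$ cell $B$ and $z\in B$, define
\begin{equation}\label{eq:bar}
\bar Q_B(z)=\ell_t(z)+\E[\,Q_B(z)-\ell_t(z)\mid\cF_B\,],\qquad \Delta_B=Q_B-\bar Q_B .
\end{equation}
This is a multistage form of the adjustment in \cite{XYZ}. Take any policy that is computed from the local data and uses active cells. Then $\bar Q_B$ is its predicted cost minus its posterior expected gap to $Q_B$. Evaluating \eqref{eq:bar} requires no further runs.

The functions $\bar Q_{H\times X}$, $X\in\cA(H)$, together form the \emph{global metamodel} at $H$. Its minimum is
\[
\bar V_H(\theta)=\min_{X\in\cA(H)}\min_{x\in X}\bar Q_{H\times X}(\theta,x).
\]

\subsection{The Optimization Procedure}

Fix a final level $K$. Let $\rho_t$ be the largest power of two not exceeding $\Lambda_t2^{-K(\beta_t-1)}$. Here $\Lambda_t=K^A$ if $t<T$ and $d_{t+1}=1$, with $A$ the constant of Lemma~\ref{lem:incr}, and $\Lambda_t=1$ otherwise. We take $K$ large enough that $\rho_t\le2^{-K}$. The \emph{$\rho$-grid} is $\cX_t\cap\rho\mathbb Z^{\dim\cX_t}$.

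\medskip
\noindent\textbf{Algorithm 1.}
\begin{itemize}
\item[] \textbf{Step (1):} Simulate the base points. Set $k=0$ and $\cA(H)=\{\cX_t\}$ at every stage.
\item[] \textbf{Step (2):} Simulate the nodes of all level-$k$ full cells below the root. If $k=K$, go to Step (4).
\item[] \textbf{Step (3):} With $h=2^{-k}$, retain $X\in\cA(H)$ at stage $t$ if
\[
\bar Q_{H\times X}(\theta,x)\le\bar V_H(\theta)+2Kh^{\beta_t}\quad\text{for some }(\theta,x)\in H\times X .
\]
For each dyadic child of $H$, make all children of the retained cells active. Increase $k$ by one and return to Step (2).
\item[] \textbf{Step (4):} Return $\widehat G=\bar Q_{\rm root}$ and the following policy. At $\theta\in H$, minimize $\bar Q_{H\times X}(\theta,x)$ over $X\in\cA(H)$ and over $x\in X$ on the $\rho_t$-grid, breaking ties in a fixed order. Take the resulting decision $\widehat x_H(\theta)$ and continue from $H\times X$.
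\end{itemize}

For the analysis, these rules define $\cA(H)$, $\bar Q_B$ and $\widehat x_H$ for \emph{all} cells. The algorithm computes them only below the root. This is possible because active cells are children of active cells, so that $\cP_{B'}\subset\cP_B$ whenever $B'$ is below $B$. Induction on the level gives two properties.
\begin{itemize}
\item[(P1)] Add a linear function of $z_t$ to $q$. For $s\ge t$, this leaves $q-\ell_s$ unchanged and adds the same function to $Q_B$ and $\bar Q_B$ at stage $s$. Steps (3) and (4) compare values at a common history. Hence the active sets and decision rules of stages $s>t$ do not change.
\item[(P2)] For $s>t$, the function $\ell_s-\ell_t$ is determined by $q-\ell_t$ at the base points. The active sets below a stage-$t$ cell are therefore determined by the local data of its parent. Thus $\cP_B$ is a sequential design for $q-\ell_t$, and the local metamodel is the GP given by the kriging formulas for the realized design~\cite{BBG}.
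\end{itemize}

\subsection{Optimal Rates of Convergence}\label{sec:conv}

Let $\Omega=[-1,2]^D$ and $L=1+\sup_\Omega\|\nabla^2q\|$, which is finite almost surely. Call a full cell of side $h$ \emph{critical} if, for every $t=0,\ldots,T$, its stage-$t$ projection contains a point with $\delta_t\le h^2$. Let $N(h)$ be the number of critical cells.

\begin{proposition}\label{prop:count}
For every $M$ there is $C_M$ such that $\E[N(h)\one\{L\le M\}]\le C_Mh^{-d}$ for all $h=2^{-k}$.
\end{proposition}

The functions $Q_t$ have kinks, near which the optimal decision can move quickly with the history. The proof shows that a strong kink can occur in a critical cell only if its normal is almost orthogonal to the decision directions. By isotropy this is unlikely, and the two effects cancel exactly.

The next three lemmas control the metamodel error, the budget and the error in slope. The notation $O_P$ refers to $K\to\infty$.

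\begin{lemma}\label{lem:conc}
For a stage-$t$ cell $B$ of side $h$, $-1\le t\le T$, and $z\in B$,
\[
\Pr\{|\Delta_B(z)|>yh^{\beta_t}\}\le2e^{-cy^2}\qquad(y>0).
\]
Let $\cE$ be the event that $\sup_B|\Delta_B|\le Kh^{\beta_t}$ for all cells of all stages and all levels $k\le K$. Then $\Pr(\cE^c)\le Ce^{-cK^2}$.
\end{lemma}

\begin{lemma}\label{lem:budget}
On $\cE$, we have $Q_B=Q_t$ on every stage-$t$ cell, and for $\theta\in H$ every minimizer of $Q_t(\theta,\cdot)$ lies in a cell of $\cA(H)$. Algorithm 1 makes $O_P(2^{Kd})$ runs.
\end{lemma}

\begin{lemma}\label{lem:incr}
There is a constant $A$ such that, for every stage-$t$ cell $B$ of level $K$, $0\le t\le T$, and all $z,z'\in B$ with $|z-z'|\ge\rho_t$,
\[
\E[\Delta_B(z)-\Delta_B(z')]^2\le C\rho_t^2|z-z'|^2 .
\]
\end{lemma}

We now state the main results.

\begin{theorem}\label{thm:upper}
For every $\gamma\in(0,1)$ there are constants $C_0,C$ such that the following holds for all large $n$. Let $K$ be the largest integer with $2^{Kd}\le n/C_0$. With probability at least $1-\gamma$, Algorithm 1 finishes within $n$ runs and
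\[
|\widehat G-G^\star|\le Cn^{-1/2-\nu/d},\qquad
\cR_t\le C\Lambda_t^2\,n^{-(2\nu-2+d_{>t})/d}\quad(t=0,\ldots,T).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
The following hold for all large $n$ and every procedure with budget $n$.
\begin{enumerate}
\item[(a)] For every $\gamma>0$ there is $c>0$ such that $\Pr\{|\widehat G-G^\star|\le cn^{-1/2-\nu/d}\}\le\gamma$.
\item[(b)] There are $c,\gamma_0>0$ such that $\Pr\{\cR_t>cn^{-(2\nu-2+d_{>t})/d}\}\ge\gamma_0$ for $t=0,\ldots,T$.
\end{enumerate}
The constants do not depend on $n$ or on the procedure.
\end{theorem}

\section{An Illustration}\label{sec:example}

Take $\nu=5/2$ and four periods with two random inputs each, so that $d=8$. Whatever the number of decision variables, the optimal rates are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$|\widehat G-G^\star|$&$\cR_0$&$\cR_1$&$\cR_2$&$\cR_3$&$\cR_4$\\ \hline
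$n^{-13/16}$&$n^{-11/8}$&$n^{-9/8}$&$n^{-7/8}$&$n^{-5/8}$&$n^{-3/8}$\\ \hline
\end{tabular}
\end{center}
Earlier decisions are learned faster because more uncertainty remains to be averaged. Merging the four periods into one second stage leaves the first two entries unchanged. For the value and the first decision, the two-stage approximation therefore saves at most a constant factor in runs.

The theorems also explain the role of the gap adjustment. By Theorem~\ref{thm:lower}(b), the true cost of any returned policy exceeds $G^\star$ by at least $cn^{-(2\nu-2)/d}$ on average. If $d>2\nu-4$, this is of larger order than the error of $\widehat G$. The optimal rate for $G^\star$ then cannot be reached by reporting the cost of a computed policy, even if that cost is evaluated exactly.

\section{Conclusion}\label{sec:concl}

Under a twice differentiable Mat\'ern prior, the optimal value of a black-box multistage program requires the same order of simulation effort as one integral over its scenarios. Each stage has its own optimal learning rate, and one gap-adjusted procedure attains all of them.

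The results count simulation runs and not arithmetic, and our constants grow at least exponentially with $D$. We have not treated $\nu\le2$, estimated hyperparameters or history-dependent feasible sets. We also do not know whether the logarithmic factor for $d_{t+1}=1$ can be removed.

\appendix

\section{Nomenclature and Standard Facts}

The constants $C,c>0$ may change from line to line. They depend only on the model and on parameters, such as $M$, that are held fixed. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. For a decision $a$, $\iota(a)$ is the number of its coordinates in $(0,1)$.

The recursion \eqref{eq:dp} defines $Q_t$ on all of $\mathbb R^{D_t}$, with later coordinates still in the unit cube. A \emph{continuation} $\pi$ from stage $t$ specifies each $x_s$, $s>t$, as a measurable function of $\xi_{t+1},\ldots,\xi_s$. If $Q^\pi(z)$ is its expected cost from $z$, then $Q_t=\min_\pi Q^\pi$. Likewise, $Q_B$ is the minimum over continuations that follow the active sets below $B$. This class is the same for all $z\in B$.

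A random variable is \emph{$t$-invariant} if it is a function of $q|_\Omega$ that is unchanged when a linear function of $z_t$ is added. Examples are $L$, the gaps $\delta_s(z_s)$ for $s>t$, and, by (P1), $\Delta_B(z)$ for a stage-$t$ cell.

\paragraph{(F1) The prior.} The reproducing kernel Hilbert space $\cH$ of $R$ is $H^\alpha(\mathbb R^D)$, with an equivalent norm. Both $R$ and $\nabla R$ decay exponentially, and $R(0)-R(w)\le C|w|^2$. The paths are $C^2$~\cite{DaCosta}. By Fernique's theorem, $L$ and $\sup_\Omega|\nabla q|$ have Gaussian tails.

\paragraph{(F2) Semiconcavity.} As a minimum of functions $Q^\pi$, the function $Q_t$ is $L$-semiconcave on $[-1,2]^{D_t}$, meaning that $Q_t-L|\cdot|^2/2$ is concave. The same holds for $Q_B$ on $B$. A concave function on a cube is minimized at a vertex. Hence an $L$-semiconcave function on a cube of side $\rho$ comes within $DL\rho^2$ of its minimum at some vertex. If $i$ is a coordinate of $x_t$ and $z\pm\rho e_i$ are feasible, then
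\begin{equation}\label{eq:flat}
|Q_t(z+\rho e_i)-Q_t(z)|\le\delta_t(z)+L\rho^2 .
\end{equation}
Indeed, both increments are at least $-\delta_t(z)$, and their sum is at most $L\rho^2$.

\paragraph{(F3) Sobolev estimates.} If $\phi_j$ is supported in $j+[-2,2]^D$, $j\in\mathbb Z^D$, then $\|\sum_j\phi_j\|_{H^\alpha}^2\le C\sum_j\|\phi_j\|_{H^\alpha}^2$. If $\phi$ vanishes on the nodes of $[0,1]^D$, then its $H^\alpha$ norm on $[-4,5]^D$ is at most $C$ times its top-order seminorm there. This is the Bramble--Hilbert lemma, which also holds for fractional $\alpha$~\cite{DS}.

Let $\psi\ge0$ be the hat function convolved with an even mollifier, supported in $[-2,2]$. Then $\sum_j\psi(y-j)=1$ and $\sum_jj\psi(y-j)=y$. At scale $h$ we put $\psi_j(w)=\prod_i\psi(w_i/h-j_i)$.

\paragraph{(F4) Splitting the prior.} Suppose finitely many $f_j\in\cH$ satisfy $\|\sum a_jf_j\|_\cH\le|a|$. Then $R-\sum f_j\otimes f_j$ is positive semidefinite. We may therefore write $q=q'+\sum g_jf_j$, where the $g_j$ are independent standard normals and are independent of $q'$. With a small constant $c_0\le1$, this gives two representations on $\Omega$:
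\begin{equation}\label{eq:split}
q=q'+c_0\,g\cdot x_t
\qquad\text{and}\qquad
q=q'+c_0r^\nu\sum_jg_j\psi_j .
\end{equation}
In the first, we call $v=c_0g$ the \emph{tilt} of stage $t$. Every $t$-invariant variable is a function of $q'$. In the second, the $\psi_j$ have scale $r\le1$, and (F3) gives $\|\sum a_j\psi_j\|_\cH\le Cr^{-\nu}|a|$.

\paragraph{(F5) Gaussian inequalities \cite[Chapters 4 and 5]{Bogachev}.} Let $\Phi$ be a functional of a continuous Gaussian field that is Lipschitz in the supremum norm. It is almost surely differentiable along the Cameron--Martin space, and $\operatorname{Var}\Phi\le\E\|\nabla\Phi\|^2$. If it is $b$-Lipschitz along that space, then $\Pr\{|\Phi-\E\Phi|>y\}\le2e^{-y^2/(2b^2)}$.

\paragraph{(F6) Monotonicity in the tilt.} Fix $\theta$, $q'$ and all tilt coordinates except $v_i$. Let $m(v_i)$ be coordinate $i$ of a minimizer of $Q_t(\theta,\cdot)$. Comparing $x$ with the minimizers at $v_i\pm\tau$ shows that, for $\tau>0$,
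\begin{equation}\label{eq:mono}
m(v_i+\tau)-\delta_t(\theta,x)/\tau\le x_i\le m(v_i-\tau)+\delta_t(\theta,x)/\tau .
\end{equation}
In particular, $m$ is nonincreasing. It is also bounded, so Lebesgue's differentiation theorem gives $\sup_\tau[m(v_i-\tau)-m(v_i+\tau)]/\tau<\infty$ for almost every $v_i$. Optimize \eqref{eq:mono} over $\tau$. It follows that, almost surely, the minimizer $x^\star$ is unique and
\begin{equation}\label{eq:growth}
\sup_{x\ne x^\star}|x-x^\star|_\infty^2/\delta_t(\theta,x)<\infty .
\end{equation}
By stationarity, the law of this supremum does not depend on $\theta$.

\begin{lemma}\label{lem:select}
Fix a history $\theta$ of stage $t$, a dyadic $\rho$, a point $a$ of the $\rho$-grid, and $M\ge1$. If $W\ge0$ is $t$-invariant, then
\[
\E\big[W\one\{L\le M,\ \delta_t(\theta,a)\le M\rho^2\}\big]\le(CM\rho)^{\iota(a)}\,\E W,
\]
with $C$ independent of $M$. Moreover, $\sum_a\rho^{\iota(a)}\le3^D$.
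\end{lemma}

\begin{proof}
Condition on $q'$. For each interior coordinate $i$ of $a$, \eqref{eq:flat} confines $v_i$ to an interval of length $4M\rho$ that depends only on $q'$. The $v_i$ are independent and have bounded densities. The sum factors over coordinates, and each factor is at most $3$.
\end{proof}

\section{Proof of Proposition~\ref{prop:count}}

We may assume $\sqrt D\,h<1$. Fix a full cell of side $h$, and let $o_t$ be the center of its stage-$t$ projection. Let $\Gamma_t$ be the compact set of all supergradients of $Q_t$ at points of the closed ball of radius $\sqrt D\,h$ about $o_t$. Put $\zeta_t=\max(h,\operatorname{diam}\Gamma_t)$.

Define $L_t\le L$ as $L$ is defined, but with $\Omega$ replaced by $\{|z_t-o_t|\le1\}\times[-1,2]^{D-D_t}$. On $\{L_t\le M\}$, the gradient of $q$ has oscillation at most $CM$ on this set. Hence $\zeta_t\le CM$.

For a decision coordinate $i$, let $b_i\in\{0,h,2h,\ldots\}$ be the distance from the $i$th interval of the cell to $\{0,1\}$. Let $I_t$ be the set of coordinates of $x_t$ with $b_i>0$. For $i\in I_t$, put
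\[
\lambda_i=\min\big(b_i,\sqrt{h\zeta_t}\big)\ge h .
\]

\emph{Step 1: a necessary condition.} Suppose $L\le M$ and the stage-$t$ projection contains a point $z$ with $\delta_t(z)\le h^2$. Let $p$ be a supergradient at $z$, and let $p'\in\Gamma_t$ be a supergradient at a point $z'$ of the ball. For $i\in I_t$, the points $z\pm\lambda_ie_i$ are feasible. Applying semiconcavity first at $z'$ and then at $z$ gives
\begin{align*}
Q_t(z)-h^2\le Q_t(z\pm\lambda_ie_i)
&\le Q_t(z')+p'\cdot(z-z')\pm\lambda_ip_i'+C\lambda_i^2\\
&\le Q_t(z)+(p'-p)\cdot(z-z')\pm\lambda_ip_i'+C\lambda_i^2 .
\end{align*}
Since $h^2\le\lambda_i^2\le h\zeta_t$, we obtain $|p'_i|\le\omega_i:=C_1h\zeta_t/\lambda_i$ for a constant $C_1$. So if the cell is critical and $L\le M$, all the events
\[
E_t=\{L_t\le M,\ \ |p_i|\le\omega_i\text{ for all }p\in\Gamma_t,\ i\in I_t\},\qquad t=0,\ldots,T,
\]
occur.

\emph{Step 2: two invariances.} Let $F=\bigcap_{s>t}E_s$. Adding a linear function of $z_t$ to $q$ translates each $\Gamma_s$, $s\ge t$, within the first $D_t$ coordinates.

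Next, compose $q$ with an orthogonal transformation of the first $D_t$ coordinates about $o_t$. This preserves the law of $q$. Later feasible sets and input laws do not depend on the history, so each $Q_s$, $s\ge t$, is composed with the same transformation. The balls about $o_s$ are preserved. Thus $\Gamma_s$ is transformed orthogonally within the first $D_t$ coordinates.

Neither operation changes $L_s$ or $\zeta_s$ for $s\ge t$. For $s>t$, neither changes the $x_s$-coordinates of the elements of $\Gamma_s$. Hence $F$, $L_t$, $\zeta_t$, $\lambda_i$ and $\omega_i$ are invariant under both.

\emph{Step 3: averaging over the tilt.} The event $E_t$ implies the $t$-invariant event
\[
E_t'=\{L_t\le M,\ \ |p_i-p_i'|\le2\omega_i\text{ for all }p,p'\in\Gamma_t,\ i\in I_t\}.
\]
Given $q'$, it also confines each $v_i$, $i\in I_t$, to an interval of length $2\omega_i$. Therefore
\begin{equation}\label{eq:tiltstep}
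\Pr(E_t\cap F)\le C\,\E\Big[\one_F\one_{E_t'}\prod_{i\in I_t}\frac{h\zeta_t}{\lambda_i}\Big].
\end{equation}

\emph{Step 4: averaging over rotations.} Apply an independent Haar-distributed orthogonal transformation inside the expectation in \eqref{eq:tiltstep}, and condition on $q$. Only $E_t'$ is affected. If $\zeta_t>h$, then $\Gamma_t$ has a chord of length $\zeta_t$, and its direction $U$ becomes uniform on the sphere. The event $E_t'$ requires $|U_i|\le2C_1h/\lambda_i$ for all $i\in I_t$.

Write $U=Y/|Y|$ with $Y$ standard normal. Since $U$ and $|Y|$ are independent, for any $y_i>0$,
\[
\Pr\{|U_i|\le y_i,\ i\in I_t\}\,\Pr\{|Y|\le1\}\le\Pr\{|Y_i|\le y_i,\ i\in I_t\}\le\prod_{i\in I_t}y_i .
\]
So $E_t'$ has conditional probability at most $C\prod_{i\in I_t}h/\lambda_i$. This bound is trivial if $\zeta_t=h$, because then $\lambda_i=h$. On $\{L_t\le M\}$,
\[
\frac{h\zeta_t}{\lambda_i}\cdot\frac h{\lambda_i}
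=\max\Big(h,\frac{h^2\zeta_t}{b_i^2}\Big)\le C\Big(h+\frac{h^2}{b_i^2}\Big).
\]
With $w(0)=1$ and $w(b)=h+h^2/b^2$ for $b>0$, we conclude that $\Pr(E_t\cap F)\le C\Pr(F)\prod_{i\in I_t}w(b_i)$.

Apply this for $t=0,\ldots,T$. The probability that the cell is critical and $L\le M$ is at most $C\prod_iw(b_i)$, where $i$ ranges over all decision coordinates. The sum of $w(b_i)$ over the $1/h$ positions of one coordinate is at most $3+2\sum_{j\ge1}j^{-2}$. The scenario coordinates have $h^{-d}$ positions. \qed

\section{Proof of Lemmas~\ref{lem:conc} and~\ref{lem:budget}}

For a finite signed measure $\mu$ on $\mathbb R^D$, let
\[
\|\mu\|_h^2=h^{2\nu}\iint R\big((w-w')/h\big)\,\mu(dw)\,\mu(dw').
\]

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $\mu$ be supported on the full cells below $B$. We first show that
\begin{equation}\label{eq:dom}
\operatorname{Var}\Big(\int(q-\ell_t)\,d\mu\ \Big|\ \cF_B\Big)\le C\|\mu\|_h^2 .
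\end{equation}
For $f\in\cH$, let $f^\circ$ be $f$ minus its own trend $\ell_t$. By (P2) and Hilbert space duality, the variance is the supremum of $(\int f^\circ d\mu)^2$ over all $f$ with $\|f\|_\cH\le1$ and $f^\circ=0$ on $\cP_B$.

For such an $f$, let $\phi=f^\circ\sum\psi_j$, summing over those $\psi_j$ of scale $h$ that do not vanish identically on the full cells below $B$. Then $\phi=f^\circ$ on the support of $\mu$. Each summand is supported in the ninefold enlargement of a cell on whose nodes $f^\circ$ vanishes. The enlargements have bounded overlap, and $f^\circ$ and $f$ have the same top-order seminorms. By (F3) and scaling,
\[
\|\phi(h\,\cdot)\|_\cH^2\le Ch^{2\alpha-D}|f|^2_{H^\alpha(\mathbb R^D)}\le Ch^{2\nu}.
\]
Thus $\phi$ has norm at most $C$ in the reproducing kernel space of $h^{2\nu}R(\cdot/h)$. This proves \eqref{eq:dom}.

Now let $\mu$ be the law of the trajectory of a continuation from $z$ that follows the active sets. Its $d_{>t}$ future scenario coordinates have a bounded density. By the decay of $R$, we have $\|\mu\|_h^2\le Ch^{2\nu+d_{>t}}$. The variable $Q_B(z)-\ell_t(z)$ is the minimum of $\int(q-\ell_t)\,d\mu$ over these measures. By \eqref{eq:dom}, it is $Ch^{\beta_t}$-Lipschitz along the conditional Cameron--Martin space. The first claim follows from (F5).

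The Lipschitz constant of $\Delta_B$ on $B$ is at most $Y+\E[Y\mid\cF_B]$, where $Y=\sup_\Omega|\nabla(q-\ell_t)|$. By (F1) and Jensen's inequality, it exceeds $K$ with probability at most $Ce^{-cK^2}$. Apply the first claim with $y=K/2$ on a net of spacing $2^{-K(\beta_0+1)}$ in each cell. There are at most $2^{CK}$ cells and net points, so a union bound gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Work on $\cE$ and use induction on the level. At level $0$ every decision is active. Suppose all minimizers lie in active cells at level $k$. Backward induction over stages gives $Q_B=Q_t$ and $V_H=V_t$. Hence $\bar Q_B$ and $\bar V_H$ are within $Kh^{\beta_t}$ of these functions. Step (3) therefore retains every active cell that contains a minimizer, which completes the induction.

The same bounds show that if $X$ is retained, then $H\times X$ contains a point with $\delta_t\le4Kh^{\beta_t}\le4Kh^\nu$. If $4Kh^\nu\le h^2$, every full cell below the root at level $k+1$ thus has a critical parent. Since $\nu>2$, the coarser levels contain only $CK^C$ cells in total. The number of runs is therefore at most $CK^C+C\sum_{k<K}N(2^{-k})$. This is $O_P(2^{Kd})$ by Proposition~\ref{prop:count}.
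\end{proof}

\section{Proof of Lemma~\ref{lem:incr}}

In this section $h=2^{-K}$. We begin with a stability estimate, which is needed only when $d_{t+1}=1$.

A \emph{plan} from stage $s$ is a decision $x_s$ together with a continuation. Its gap at $\theta$ is its expected cost minus $V_s(\theta)$. The distance between two plans is $\operatorname{dist}=\E_\xi\sum_{j\ge s}|x_j-x_j'|_\infty$, evaluated on a common scenario path. Define
\[
\cK_s(\theta)=\sup_{\pi,\pi'}\frac{\operatorname{dist}(\pi,\pi')^2}{\operatorname{gap}_\theta(\pi)+\operatorname{gap}_\theta(\pi')+h^{2\beta_0}} .
\]

\begin{lemma}\label{lem:stable}
For all $s$ and $\theta$ and all large $K$, we have $\E\cK_s(\theta)\le K^C$.
\end{lemma}

\begin{proof}
The law of $\cK_s(\theta)$ does not depend on $\theta$, so we take $\theta$ in the unit cube. Since $\cK_s\le Ch^{-2\beta_0}$, the event $L>K$ contributes $O(1)$. We work on $L\le K$ and use backward induction on $s$.

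Put $W_a=\E_\xi\cK_{s+1}(\theta,a,\xi)$, or $W_a=0$ if $s=T$. This variable is $s$-invariant. By the Cauchy--Schwarz inequality, it bounds the ratio defining $\cK$ for continuations from $(\theta,a)$.

Let $\varepsilon\in[h^{2\beta_0},1]$ be a power of four, and let $\varrho(\varepsilon)$ be the diameter of the set of plans with gap at most $\varepsilon$. Then $\cK_s\le C+4\sum_\varepsilon\varrho(\varepsilon)^2/\varepsilon$, and the sum has $O(K)$ terms. It suffices to show that $\E[\varrho(\varepsilon)^2\one\{L\le K\}]\le K^C\varepsilon$.

Let $S=\{x:\delta_s(\theta,x)\le\varepsilon\}$. Let $r$ be the least power of two that is at least both $\sqrt\varepsilon$ and the $|\cdot|_\infty$-diameter of $S$. Suppose first that $r\le1/8$. Round $x^\star$ to a point $a$ of the $r$-grid: coordinates within $3r$ of the boundary go to the boundary, and the others go to the nearest grid value. For every $x\in S$, we have $|x-a|_\infty\le4r$, and $2x-a$ is feasible. A plan $(x,\pi)$ with gap at most $\varepsilon$ therefore satisfies
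\[
Q^\pi(\theta,a)\le2Q^\pi(\theta,x)-Q^\pi(\theta,2x-a)+CKr^2\le V_s(\theta)+CKr^2 .
\]
So $\delta_s(\theta,a)\le CKr^2$, and $\pi$ has gap at most $CKr^2$ at $(\theta,a)$. It follows that
\begin{equation}\label{eq:diam}
\varrho(\varepsilon)^2\le CKr^2(1+W_a).
\end{equation}

We claim that, given $q'$ and on $L\le K$, a specified pair $(r,a)$ occurs with probability at most
\begin{equation}\label{eq:pair}
K^C(\varepsilon/r^2)\,r^{\iota(a)} .
\end{equation}
As in Lemma~\ref{lem:select}, the tilt of each interior coordinate of $a$ is confined to an interval of length $CKr$. This proves \eqref{eq:pair} if $r=\sqrt\varepsilon$.

If $r>\sqrt\varepsilon$, some $x\in S$ has $|x_i-x_i^\star|>r/4$ for some $i$. Fix the other tilt coordinates and take $\tau=8\varepsilon/r$ in \eqref{eq:mono}. We get $m(v_i-\tau)-m(v_i+\tau)\ge r/8$. Since $|m(v_i)-a_i|\le3r$, this remains true after $m$ is truncated to $[a_i-4r,a_i+4r]$. The integral over $v_i$ of the truncated difference is at most $16\tau r$. Hence $v_i$ lies in a set of measure at most $128\tau=C(\varepsilon/r^2)r$, and \eqref{eq:pair} follows.

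The same argument without truncation gives $\Pr\{r>1/8\}\le C\varepsilon$, and on that event we use $\varrho\le C$. Finally, multiply \eqref{eq:diam} by \eqref{eq:pair}, sum over $a$ and the $O(K)$ values of $r$, and use $\E W_a\le K^C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:incr}]
\emph{Step 1: reduction to the prior.} Let $\mu_z$ be the law of an optimal trajectory from $z$, and define $\mu_\theta$ likewise for a history $\theta$. The map $q\mapsto Q_t(z)$ is concave. By (F4) and Fubini's theorem, it is almost surely differentiable along each member of a countable dense subset of $\cH$. Every choice of $\mu_z$ is a supergradient of this map, and so is every weak limit of $\mu_{z_n}$ with $z_n\to z$. Since $\cH$ separates measures, $\mu_z$ is almost surely unique and weakly continuous at each fixed $z$. The same holds for $\mu_\theta$.

Where it exists, the derivative of $Q_B(z)-\ell_t(z)$ with respect to the field is the trajectory law of an optimal restricted continuation. On $\cE$ this law is $\mu_z$, by Lemma~\ref{lem:budget}. The conditional Poincar\'e inequality and \eqref{eq:dom} give
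\begin{equation}\label{eq:poincare}
\E[\Delta_B(z)-\Delta_B(z')]^2\le C\,\E\|\mu_z-\mu_{z'}\|_h^2+C\Pr(\cE^c).
\end{equation}
Put $u=|z-z'|\ge\rho_t\ge h^{\beta_0}$. The last term in \eqref{eq:poincare} is at most $C\rho_t^2u^2$. If $t=T$, the two measures are point masses, and (F1) bounds the first term by $Ch^{2\nu-2}u^2$. From now on $t<T$.

\emph{Step 2: isotropy.} Write $m=d_{t+1}$ and $\beta=\beta_{t+1}$. For histories of stage $t+1$, let
\[
\kappa(\theta-\theta')=\E\langle\mu_\theta,\mu_{\theta'}\rangle_h .
\]
Euclidean motions of the history preserve both the law of $q$ and the inner product. So $\kappa$ is well defined and radial. It is positive definite, it is continuous by Step 1, and the decay of $R$ gives $|\kappa(\theta)|\le Ch^{2\beta}e^{-c|\theta|/h}$.

Restrict $\kappa$ to the $(m+1)$-dimensional space spanned by $z-z'$ and the coordinates of $\xi_{t+1}$. There it has a radial spectral density $\varphi\ge0$ with
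\begin{equation}\label{eq:spec}
\varphi\le Ch^{2\beta+m+1},\qquad\int_0^\infty y^m\varphi(y)\,dy\le Ch^{2\beta}.
\end{equation}
Since $\mu_z=\int\mu_{(z,\xi)}p_{t+1}(\xi)\,d\xi$,
\begin{align}
\E\|\mu_z-\mu_{z'}\|_h^2
&=\int_{\mathbb R^m}|\widehat p_{t+1}(\omega)|^2\int_{\mathbb R}|1-e^{iu\tau}|^2\,\varphi\big(\sqrt{\tau^2+|\omega|^2}\big)\,d\tau\,d\omega\notag\\
&\le C\int_0^\infty\min(u^2y,2u)\,y\varphi(y)\,dy .\label{eq:radon}
\end{align}
For the inequality, substitute $y=\sqrt{\tau^2+|\omega|^2}$, use $\min(4,u^2\tau^2)/|\tau|\le\min(u^2y,2u)$, and apply Plancherel's identity to $p_{t+1}$.

If $m\ge2$, split the integral at $y=1/h$ and use \eqref{eq:spec}. The result is $Cu^2h^{2\beta+m-2}=Cu^2h^{2\beta_t-2}$, as required.

\emph{Step 3: the case $m=1$.} Let $|\theta|\le1$, and let $\pi_0,\pi_\theta$ be optimal plans at the histories $0$ and $\theta$. The gaps of $\pi_0$ at $\theta$ and $-\theta$ are nonnegative, and their sum is at most
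\[
2V_{t+1}(0)-V_{t+1}(\theta)-V_{t+1}(-\theta)+L|\theta|^2 .
\]
By stationarity, $\E\operatorname{gap}_\theta(\pi_0)\le C|\theta|^2$. Lemma~\ref{lem:stable} and the Cauchy--Schwarz inequality give
\[
\E\operatorname{dist}(\pi_0,\pi_\theta)\le K^C(|\theta|+h^{\beta_0}).
\]
The convolution of $h^{2\nu}R(\cdot/h)$ with $\mu_0-\mu_\theta$ is $Ch^{2\beta-1}$-Lipschitz. Integrate it against $\mu_0-\mu_\theta$, coupling the two trajectories through a common scenario path. This yields
\[
\kappa(0)-\kappa(\theta)=\tfrac12\E\|\mu_0-\mu_\theta\|_h^2\le K^Ch^{2\beta-1}(|\theta|+h^{\beta_0}).
\]

Let $\Psi(y)=\int_y^\infty y'\varphi(y')\,dy'\le Ch^{2\beta}$. The truncation inequality for characteristic functions gives $\Psi(y)\le C\sup_{|\theta|\le1/y}[\kappa(0)-\kappa(\theta)]$. Hence $\Psi(y)\le K^Ch^{2\beta-1}/y$ for $1/h\le y\le2/u$. The integral in \eqref{eq:radon} equals $u^2\int_0^{2/u}\Psi(y)\,dy$, which is at most $K^Cu^2h^{2\beta-1}$. Since $2\beta-1=2\beta_t-2$, it remains to choose $A\ge C/2$.
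\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

Let $h=2^{-K}$. By Lemma~\ref{lem:budget}, the algorithm makes $O_P(h^{-d})$ runs. Lemmas~\ref{lem:conc} and~\ref{lem:budget}, applied at the root, give $\widehat G-G^\star=O_P(h^{\nu+d/2})$. Since $\rho_s\le\rho_t$ for $s\le t$ and large $K$, it remains to prove $\delta_t(\widehat z_t)=O_P(\rho_t^2)$.

\emph{Step 1: reduction to a fixed history.} We claim that it suffices to prove
\begin{equation}\label{eq:fixed}
\delta_t(\theta,\widehat x_H(\theta))=O_P(\rho_t^2)\quad\text{uniformly over deterministic $H$ and $\theta\in H$}.
\end{equation}
Condition on the fresh scenario path and consider the event
\[
L\le M,\qquad\delta_s(\widehat z_s)\le M\rho_s^2\ \ (s<t),\qquad\delta_t(\widehat z_t)>M'\rho_t^2 .
\]
Take a union bound over all grid values $a_0,\ldots,a_{t-1}$ of the earlier decisions, and over the at most $2^D$ cells $H$ containing the resulting history. In each term, keep only the displayed inequalities, evaluated at those deterministic values. By (P1), the conditions at stages after $s$ are $s$-invariant. Applying Lemma~\ref{lem:select} for $s=0,\ldots,t-1$ bounds the probability by
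\[
C_M\sup_{H,\theta}\Pr\{\delta_t(\theta,\widehat x_H(\theta))>M'\rho_t^2\}.
\]
Induction on $t$ proves the claim.

Now fix $H$ and $\theta$. Write $\delta=\delta_t(\theta,\cdot)$, $\widehat x=\widehat x_H(\theta)$ and $\Delta_X=\Delta_{H\times X}(\theta,\cdot)$. Let $\widehat X$ be the selected cell.

\emph{Step 2: the selected cell contains $x^\star$.} On $\cE$, Lemma~\ref{lem:budget} and (F2) give $\delta(\widehat x)\le2Kh^{\beta_t}+DL\rho_t^2$. Since $\beta_t>2$, we can choose a dyadic $r=o(h)$ with $Kh^{\beta_t}+\rho_t^2=o(r^2)$. By \eqref{eq:growth}, $|\widehat x-x^\star|_\infty\le r$ with probability tending to one.

Suppose this holds and $x^\star\notin\widehat X$. Then $x^\star$ is within $r$ of a hyperplane $x_i\in h\mathbb Z\cap(0,1)$. By (F2), some point $a$ of the $r$-grid within $2r$ of that hyperplane has $\delta(a)\le DLr^2$. The sum of $r^{\iota(a)}$ over all grid points so close to these hyperplanes is $O(r/h)$. By Lemma~\ref{lem:select}, $\Pr\{x^\star\in\widehat X\}\to1$.

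The function $\bar Q_{H\times X}$ is $\bar L_X$-semiconcave, where $\bar L_X=\E[L\mid\cF_{H\times X}]$ is $t$-invariant and has mean $\E L$. A cell containing $x^\star$ has a vertex $a$ with $\delta(a)\le DLh^2$. Lemma~\ref{lem:select} with $W=\sum_{X\ni a}\bar L_X$ thus gives $\bar L_{\widehat X}=O_P(1)$.

By taking $M$ and $K$ large, we may therefore work on an event of probability arbitrarily close to one on which $\cE$ holds and
\[
L\le M,\qquad\bar L_{\widehat X}\le M,\qquad x^\star\in\widehat X,\qquad|x-x^\star|_\infty^2\le M\delta(x)\ \text{ for all }x .
\]

\emph{Step 3: comparison at each scale.} Let $\rho\in[\rho_t,h]$ be dyadic and put $\bar f=\bar Q_{H\times\widehat X}(\theta,\cdot)$. By (F2), the $\rho$-grid contains points $a,b\in\widehat X$ with
\[
|a-x^\star|_\infty\le\rho,\quad|b-\widehat x|_\infty\le\rho,\quad\delta(a)\le DM\rho^2,\quad\bar f(b)\le\bar f(\widehat x)+DM\rho^2 .
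\]
If $\rho=\rho_t$, we take $b=\widehat x$. Since $\bar f(\widehat x)\le\bar f(a)$,
\[
\delta(b)\le\Delta_{\widehat X}(b)-\Delta_{\widehat X}(a)+2DM\rho^2 .
\]
For $\lambda\ge2$, define the following sum over points $a,b$ of the $\rho$-grid:
\[
Y_{\rho,\lambda}=\one\{L\le M\}\sum_{a:\,\delta(a)\le DM\rho^2}\ \sum_{X\ni a}\ \sum_{b\in X:\,|b-a|_\infty\le(\lambda+2)\rho}|\Delta_X(b)-\Delta_X(a)| .
\]
Lemmas~\ref{lem:incr} and~\ref{lem:select} give $\E Y_{\rho,\lambda}\le C_{M,\lambda}\,\rho\rho_t$. Moreover,
\begin{equation}\label{eq:scale}
|\widehat x-x^\star|_\infty\le\lambda\rho\quad\Longrightarrow\quad\delta(b)\le Y_{\rho,\lambda}+2DM\rho^2 .
\end{equation}

Choose $\lambda$ with $(\lambda/2-1)^2\ge M(2DM+1)$. Suppose $|\widehat x-x^\star|_\infty\in(\lambda\rho/2,\lambda\rho]$ for a dyadic $\rho\ge\rho_t$. Then $\rho\le h$, and quadratic growth gives $\delta(b)\ge(2DM+1)\rho^2$. By \eqref{eq:scale}, $Y_{\rho,\lambda}\ge\rho^2$, which has probability at most $C\rho_t/\rho$. Summing over dyadic $\rho\ge M'\rho_t$ gives $C/M'$. Hence $|\widehat x-x^\star|_\infty=O_P(\rho_t)$.

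Finally, apply \eqref{eq:scale} with $\rho=\rho_t$, $b=\widehat x$ and a sufficiently large $\lambda$. This proves \eqref{eq:fixed}. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We treat both parts together, taking $t=-1$ for (a). Fix $\gamma>0$. Let $r=2^{-K}$, where $r^{-d}$ is a large constant multiple of $n$ up to a factor $2^d$. Use the second representation in \eqref{eq:split}, and let $\delta_s'$ be the gaps of $q'$. There are $O(r^{-D})$ coefficients, so $|g|_\infty\le K$ with probability tending to one. On this event, for large $n$,
\begin{equation}\label{eq:close}
|\delta_s-\delta_s'|\le2Kr^\nu\le r^2/2\qquad\text{for all }s .
\end{equation}

\emph{Step 1: additional information.} Reveal $q'$ and the random seed of the procedure. After each run, reveal every $g_j$ for which the scenario factors of $\psi_j$ are nonzero at the scenario of that run. This determines the output of the run. At the end, reveal the first $t$ fresh inputs if $t\ge1$. Let $\cG$ denote all this information. Then $\widehat G$ and $\widehat z_t$ are $\cG$-measurable. By induction over the runs, the unrevealed $g_j$ are conditionally independent standard normals.

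Whether $g_j$ is revealed depends only on the scenario coordinates of $j$. On $[0,1]^D$, the sum of the unrevealed $\psi_j$ is therefore a function $\chi(\xi)\in[0,1]$ of the scenario alone. It equals one outside $n$ cubes of side $8r$. Let $\bar\chi$ be its average over the inputs after stage $t$, with the earlier inputs at their fresh values. Then $\E(1-\bar\chi)\le Cnr^d$. We choose $r$ so that $\Pr\{\bar\chi<1/2\}\le\gamma/4$.

\emph{Step 2: the optimal value.} Let $S$ be the set of points of $[0,1]^D$ with $\delta_s'\le r^2/2$ at every stage. Let $J$ be the set of unrevealed indices $j$ for which $\psi_j$ is not identically zero on $S$. Both are $\cG$-measurable. If $|g|_\infty\le K$, then \eqref{eq:close} shows that every cell meeting $S$ is critical, so $|J|\le CN(r)$. By Proposition~\ref{prop:count}, there is $M'$ such that
\begin{equation}\label{eq:typical}
|g|_\infty\le K,\qquad\bar\chi\ge1/2,\qquad|J|\le M'r^{-d_{>t}}
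\end{equation}
hold except with probability $\gamma/2$, for large $n$.

Let $u=\one_J$ and write $g=g^\perp+Zu/|u|$ with $g^\perp\perp u$. Given $\cG$ and $g^\perp$, the variable $Z$ is standard normal. Consider the interval of values of $Z$ for which $|g|_\infty\le K$. By \eqref{eq:close}, optimal trajectories stay in $S$ throughout this interval. On $S$ we have $\sum_ju_j\psi_j=\chi(\xi)$, which does not involve the decisions. All policies that stay in $S$ therefore have costs with the same slope in $Z$. So $G^\star$ is affine on the interval, with slope
\[
c_0r^\nu\bar\chi/|u|\ge c\,r^{\nu+d/2}
\]
under \eqref{eq:typical}. Since $\widehat G$ does not depend on $Z$,
\[
\Pr\{|\widehat G-G^\star|\le\varepsilon\}\le\gamma/2+C\varepsilon\,r^{-\nu-d/2}.
\]
This proves (a).

\emph{Step 3: the decisions.} Let $t\ge0$, and let $i$ be the first coordinate of $x_t$. Let $E_*$ be the event that $|q(w)-48(w_i-\frac12)^2|\le1$ on $[0,1]^D$. The quadratic is the restriction of an element of $\cH$, so $\Pr(E_*)>0$. Take $\gamma=\Pr(E_*)/2$. On $E_*$, every point with $\delta_t\le1$ has its $i$th coordinate in $[1/4,3/4]$.

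Let $\varepsilon=c_1r^{2\beta_t-2}=o(r^2)$, $z=\widehat z_t$ and $z^+=z+\sqrt\varepsilon\,e_i$. Choose $M$ with $\Pr\{L>M\}\le\gamma/4$. On the event $F=E_*\cap\{L\le M,\ \cR_t\le\varepsilon\}$, inequality \eqref{eq:flat} gives
\begin{equation}\label{eq:success}
|Q_t(z^+)-Q_t(z)|\le(1+M)\varepsilon .
\end{equation}
In particular, for large $n$, all gaps of $z$ and $z^+$ through stage $t$ are at most $r^2$.

Now let $S$ be the set of points of $[0,1]^D$ that extend $z$ or $z^+$ and have $\delta_s'\le r^2/2$ for $s>t$. Define $J$ from $S$ as before. On $F\cap\{|g|_\infty\le K\}$, every cell meeting $S$ is critical and lies over the first $t$ fresh inputs. These inputs are independent of $q$ and have bounded density. By Proposition~\ref{prop:count}, the expected number of such critical cells on $\{L\le M\}$ is at most $Cr^{-d_{>t}}$. Hence, for a suitable $M'$, the probability that $F$ holds and \eqref{eq:typical} fails is at most $\gamma/2$.

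Put $u_j=j_i-z_i/r$ for $j\in J$, and $u_j=0$ otherwise. Then $|u_j|\le3$. By (F3),
\[
\sum_ju_j\psi_j(w)=\chi(\xi)\,(w_i-z_i)/r\qquad(w\in S).
\]
Decompose $g$ along $u$ as in Step 2. On the interval where $|g|_\infty\le K$, the value $Q_t(z)$ is constant in $Z$, and $Q_t(z^+)$ is affine with slope
\[
c_0r^{\nu-1}\sqrt\varepsilon\,\bar\chi/|u|\ge c\sqrt\varepsilon\,r^{\beta_t-1}
\]
under \eqref{eq:typical}. The probability that $z^+$ is feasible and both \eqref{eq:typical} and \eqref{eq:success} hold is thus at most $C\sqrt\varepsilon\,r^{1-\beta_t}=C\sqrt{c_1}$. This is at most $\gamma/4$ for small $c_1$.

Adding the three bounds gives $\Pr(E_*\cap\{\cR_t\le\varepsilon\})\le\gamma$. Since $\Pr(E_*)=2\gamma$, we have $\Pr\{\cR_t>\varepsilon\}\ge\gamma$. Taking the smallest constants over $t$ proves (b). \qed

\end{document}
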